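# A short proof of the characterization of proper decision scoring rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal asks a risk-neutral expert which of two or more actions to take and what utility to expect from it. She follows the advice and pays according to the forecast and the outcome. Oesterheld and Conitzer (2019) showed that, when the expert's beliefs are unrestricted, the payment rules that make honesty optimal are exactly those that sell him shares in her utility at non-decreasing prices. We give a short, self-contained proof of their theorem, including both of its strictness statements. The idea is to vary the recommended action while keeping the forecast fixed. Two-point lotteries then show directly that the payment is affine in utility, and the standard single-parameter argument from mechanism design finishes the proof. We assume no regularity of the rule and invoke no earlier characterization. The same proof covers a fixed outcome set, for expected utilities strictly between the extremes.

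**Keywords:** decision scoring rules, proper scoring rules, mechanism design, principal-expert problems, linear contracts

## 1 Introduction

Suppose a publisher can print only one of several manuscripts. She asks a reader to pick one and to forecast the profit it will bring. She will print his choice, so she will never learn how the others would have sold. If she pays him for accuracy alone, he may pick a certain failure over an uncertain success. Which contracts make him both choose and forecast honestly?

Oesterheld and Conitzer (2019) call such contracts *proper decision scoring rules*. Their main result (Theorem 3) says that a rule paying $s(r,y)$ for a forecast $r\in\mathbb R$ and a realized utility $y\in\mathbb R$ is proper exactly when

$$s(r,y)=f(r)(y-r)+\int_0^r f(x)\,dx+C$$

for a non-negative, non-decreasing $f$ and a constant $C$. The incentive to recommend a best action is strict if $f>0$. The incentive to forecast honestly is strict exactly when $f$ is strictly increasing.

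The main task is to show that $s$ is affine in $y$, and the obstacle is ties. Properness says that the expert weakly prefers recommending a better action to recommending a worse one. It does not say that he is indifferent between equally good actions. The original proof obtains this indifference by first showing that the honest expected score is continuous along a family of lotteries. That takes work, because the honest report moves with the lottery and the rule may be discontinuous in the report. Three further mixture arguments then lead to affinity.

We observe that the report need not move. Properness also rules out deviations in which the expert switches to a worse action and *misreports* its value. For a fixed report, the expected score is linear in the lottery, so breaking a tie is immediate (Section 2.2). A single equation for two-point lotteries then gives affinity, and the rest is the familiar argument of Myerson (1981), which we write out (Section 2.3). These two subsections contain the entire proof. Section 2.4 recovers the original lemmas about reports of whole distributions, and Section 2.5 compares the proof with earlier ones.

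### 1.1 General notation

Let $\Omega$ be a set of outcomes and $u:\Omega\to\mathbb R$ a non-constant utility function. Let $I=(\inf u,\sup u)$, an open and possibly unbounded interval. A *lottery* is a finitely supported probability distribution $P$ on $\Omega$ whose *mean* $\mu(P)=\sum_\omega P(\omega)u(\omega)$ lies in $I$. Every $r\in I$ is the mean of some lottery, since there are outcomes with utilities on both sides of $r$. We write $\delta_\omega$ for the point mass at $\omega$.

## 2 Eliciting a recommendation and its value

### 2.1 Setting

The principal has a finite set $A$ of at least two actions. The expert's *belief* is an arbitrary family of lotteries $(P_a)_{a\in A}$. An action is *optimal* if it maximizes $\mu(P_a)$. The expert recommends an action $\hat a$ and reports a number $r\in I$. The principal takes $\hat a$, observes an outcome $\omega$, and pays $s(r,\omega)$. Any function $s:I\times\Omega\to\mathbb R$ is called a *decision scoring rule* (DSR). We abbreviate the expected score as

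$$s(r,P)=\sum_\omega P(\omega)s(r,\omega).$$

**Definition 1** (Oesterheld and Conitzer, 2019). A DSR $s$ is *proper* if, for every belief, every $\hat a\in A$ and every $r\in I$,

$$s(r,P_{\hat a})\le \max_{a\text{ optimal}} s(\mu(P_a),P_a). \tag{1}$$

A proper DSR is *right-action proper* if equality in (1) forces $\hat a$ to be optimal. It is *strictly proper w.r.t. the mean* if equality in (1) forces $r=\mu(P_{\hat a})$.

Theorem 3 of Oesterheld and Conitzer concerns the case $\Omega=\mathbb R$, $u(y)=y$. There $I=\mathbb R$, so requiring means to lie in $I$ excludes nothing. For finite $\Omega$ the requirement excludes the two extreme means, as their Lemmas 1 and 2 also do. The assumption $|A|\ge2$ is implicit in their theorem: with only one action, adding any function of the outcome would preserve properness.

### 2.2 Ties do not matter

**Lemma 1.** *Let $s$ be a proper DSR and let $P,Q$ be lotteries with $\mu(Q)\le\mu(P)$. Then $s(r,Q)\le s(\mu(P),P)$ for every report $r$.*

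**Proof.** Choose an outcome $\alpha$ with $u(\alpha)<\mu(Q)$, and let $0<\varepsilon<1$. Consider the belief under which one action yields $P$ and all others yield the lottery $(1-\varepsilon)Q+\varepsilon\delta_\alpha$. Only the first action is optimal, so (1) gives

$$(1-\varepsilon)\,s(r,Q)+\varepsilon\, s(r,\alpha)\le s(\mu(P),P).$$

Let $\varepsilon\to0$. $\square$

If $P$ and $Q$ both have mean $r$, applying the lemma in both directions gives $s(r,P)=s(r,Q)$. For a proper $s$ we may therefore define

$$h(r):=s(r,P)\qquad\text{for any lottery $P$ with mean $r$.} \tag{2}$$

### 2.3 Characterization

**Theorem 2.** *In the setting of Section 2.1, fix $r_0\in I$. A DSR $s$ is proper if and only if*

$$s(r,\omega)=f(r)\,\bigl(u(\omega)-r\bigr)+\int_{r_0}^r f(x)\,dx+C \tag{3}$$

*for some non-negative, non-decreasing $f:I\to\mathbb R$ and some $C\in\mathbb R$. Such a rule is right-action proper if and only if $f>0$ everywhere. It is strictly proper w.r.t. the mean if and only if $f$ is strictly increasing.*

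Taking $\Omega=\mathbb R$, $u(y)=y$ and $r_0=0$ gives the theorem of Oesterheld and Conitzer, together with the converse of their condition $f>0$.

**Proof.** "$\Rightarrow$" Fix $r\in I$ and take any outcomes $\alpha,\beta$ with $u(\alpha)<r<u(\beta)$. The lottery that weights $\alpha$ and $\beta$ in the ratio $(u(\beta)-r):(r-u(\alpha))$ has mean $r$. For this lottery, (2) rearranges to

$$\frac{s(r,\alpha)-h(r)}{u(\alpha)-r}=\frac{s(r,\beta)-h(r)}{u(\beta)-r}. \tag{4}$$

The left side does not involve $\beta$ and the right side does not involve $\alpha$. Hence all these quotients have one value $f(r)$, and

$$s(r,\omega)=h(r)+f(r)\,\bigl(u(\omega)-r\bigr) \tag{5}$$

whenever $u(\omega)\ne r$. When $u(\omega)=r$, equation (5) is just (2) for $P=\delta_\omega$.

Lemma 1 now reads

$$h(r)+f(r)(t-r)\le h(m)\qquad\text{for all } r,t,m\in I \text{ with } t\le m.$$

Taking $t<r=m$ gives $f(r)\ge0$. For $v<w$ in $I$, taking $(r,t,m)=(v,w,w)$ and then $(w,v,v)$ gives

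$$f(v)(w-v)\le h(w)-h(v)\le f(w)(w-v). \tag{6}$$

So $f$ is non-decreasing, and therefore Riemann integrable on $[v,w]$. Cut $[v,w]$ into $n$ equal pieces and add up (6) over the pieces. This places $h(w)-h(v)$ between the left and right Riemann sums of $f$. Both sums tend to $\int_v^w f$, so $h(w)-h(v)=\int_v^w f$. Thus (5) is (3) with $C=h(r_0)$.

"$\Leftarrow$" Let $s$ have the form (3). Let $m$ be the mean of the optimal actions and $t\le m$ the mean of the recommended action. The right side of (1) minus the left side equals

$$\int_t^m f(x)\,dx+\int_r^t\bigl(f(x)-f(r)\bigr)\,dx. \tag{7}$$

The first term is non-negative because $f\ge0$. The second is non-negative, for either order of $r$ and $t$, because $f$ is non-decreasing. So $s$ is proper.

*Strictness.* Every pair $t\le m$ in $I$ arises from some belief. If $f>0$, the first term of (7) is positive whenever $t<m$. If instead $f(m)=0$ for some $m$, then $f$ vanishes below $m$, and (7) is zero for the suboptimal recommendation with $r=t<m$.

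If $f$ is strictly increasing, the second term of (7) is positive whenever $r\ne t$. If instead $f(r)=f(t)$ for some $r<t$, then (7) is zero for the false report $r$ when $m=t$. $\square$

### 2.4 Interpretation and other report formats

#### 2.4.1 Two ways to lose money

In the interpretation of Oesterheld and Conitzer, an expert who reports $r$ acquires $f(r)$ shares, each paying the principal's realized utility. Formula (7) splits his loss from dishonesty into two parts. The first is the cost of recommending an action worth $t$ when one worth $m$ is available. The second is the cost of buying the wrong number of shares in the action he did recommend. Each strictness condition concerns one of these parts.

#### 2.4.2 Reporting a whole distribution

Oesterheld and Conitzer arrive at numerical reports by starting from rules $S(R,\omega)$ whose report $R$ is a distribution. Such a rule is proper if (1) holds with $S(R,P_{\hat a})$ on the left and $S(P_a,P_a)$ inside the maximum. The proof of Theorem 2 does not use their results about these rules, but Lemma 1 recovers them quickly. Parts (a) and (b) below are their Lemmas 1 and 2, and the decomposition used for (b) is theirs.

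**Corollary 3.** *Let $S$ be a proper real-valued rule with distributional reports, and let $P,Q$ be lotteries with the same mean.*

*(a) $S(P,P)=S(Q,Q)$.*

*(b) If $\operatorname{supp}Q\subseteq\operatorname{supp}P$, then $S(P,Q)=S(Q,Q)$.*

*(c) Suppose $\Omega$ is finite, and for each $r\in I$ choose a full-support lottery $R_r$ with mean $r$. Then $s(r,\omega):=S(R_r,\omega)$ is a proper DSR with the same honest expected scores as $S$. In particular, it has the form (3).*

**Proof.** The proof of Lemma 1 makes no use of the format of reports. It therefore gives $S(R,Q')\le S(P,P)$ for every report $R$ and every lottery $Q'$ with $\mu(Q')\le\mu(P)$. Part (a) follows by symmetry.

For (b), write $P=\varepsilon Q+(1-\varepsilon)Q'$ with $\varepsilon>0$ small enough that $Q'$ is a distribution. It has the same mean as $P$. Then $S(P,P)$ is an average, with positive weights, of $S(P,Q)$ and $S(P,Q')$, neither of which exceeds it. Hence $S(P,Q)=S(P,P)=S(Q,Q)$.

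For (c), part (b) gives $s(\mu(Q),Q)=S(Q,Q)$ for every lottery $Q$. So (1) for $s$ is the properness inequality for $S$ at the report $R_r$. $\square$

### 2.5 Related work

#### 2.5.1 Oesterheld and Conitzer

The theorem and its interpretation are due to Oesterheld and Conitzer (2019). A later version of that work is Oesterheld and Conitzer (2021); our numbering and comparison refer to the 2019 text only. The steps of the two proofs correspond as follows.

| Step in the original proof | In the present proof |
|---|---|
| Continuity of the honest score, by contradiction, followed by a squeeze (their Lemma 1) | One inequality that is linear in $\varepsilon$ |
| Decomposition of distributions with nested supports (their Lemma 2) | Not needed |
| A mixture argument that outcomes of equal utility are paid equally | Equation (4) |
| Another mixture argument that the score is affine in utility | Equation (4) again |
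| Bounds on the price $rf(r)-h(r)$, summation by parts, and Riemann sums | Riemann sums for $h$ directly |

The saving in the last row is standard. Our contribution is the short route from properness to (5).

#### 2.5.2 Scoring rules for decisions and for means

Othman and Sandholm (2010) treat differentiable rules with two outcomes. Chen, Kash, Ruberry, and Shnayder (2014) study general decision rules and ask for which preferences a best recommendation can be elicited. Shi, Conitzer, and Guo (2009) characterize the prediction rules that never reward an expert for lowering the principal's expected utility. Their answer, in terms of a convex non-decreasing function of that utility, is a close precursor of the theorem.

As Oesterheld and Conitzer point out, part of their proof can be replaced by a representation theorem for proper scoring rules or for rules eliciting a mean (see Savage, 1971; Gneiting and Raftery, 2007; Lambert, Pennock, and Shoham, 2008; Frongillo and Kash, 2021). That route needs the proof of the representation theorem and, in some versions, smoothness assumptions. It also needs a further argument about recommendations, because those theorems allow an arbitrary function of the outcome to be added to the score. Using the recommendation constraint first, as Lemma 1 does, makes the representation theorem unnecessary.

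#### 2.5.3 Mechanism design and linear contracts

Once (5) is known, the expert is a buyer with a private value per share. The passage from (6) to the integral is the classical monotonicity and payment argument of Myerson (1981), and we claim no novelty for it.

Equation (4) is an elementary instance of another familiar fact: a linear functional that is constant on an interior level set of the mean is an affine function of the mean. Related arguments appear in Harsanyi (1955) and Savage (1971). The idea of testing a fixed contract against a rich set of distributions also underlies the case for linear contracts made by Diamond (1998) and Carroll (2015).

## 3 Conclusion

For a principal with at least two actions and an expert with unrestricted beliefs, the characterization of proper decision scoring rules follows from three short steps. Breaking ties at a fixed report shows that equally good lotteries earn equal honest scores. Two-point lotteries show that each report selects an affine contract. Comparing two reports determines the price of that contract. Oesterheld and Conitzer also apply their theorem to several experts. We have not revisited that analysis, but the proof above can be used wherever it invokes the single-expert theorem.

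## References

Carroll, G. (2015). "Robustness and linear contracts". *American Economic Review* 105(2), 536–563.

Chen, Y., I. A. Kash, M. Ruberry, and V. Shnayder (2014). "Eliciting predictions and recommendations for decision making". *ACM Transactions on Economics and Computation* 2(2), Article 6.

Diamond, P. (1998). "Managerial incentives: on the near linearity of optimal compensation". *Journal of Political Economy* 106(5), 931–957.

Frongillo, R. M. and I. A. Kash (2021). "General truthfulness characterizations via convex analysis". *Games and Economic Behavior* 130. arXiv:1211.3043.

Gneiting, T. and A. E. Raftery (2007). "Strictly proper scoring rules, prediction, and estimation". *Journal of the American Statistical Association* 102, 359–378.

Harsanyi, J. C. (1955). "Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility". *Journal of Political Economy* 63(4), 309–321.

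Lambert, N., D. M. Pennock, and Y. Shoham (2008). "Eliciting properties of probability distributions". *Proceedings of the 9th ACM Conference on Electronic Commerce*, 129–138.

Myerson, R. B. (1981). "Optimal auction design". *Mathematics of Operations Research* 6(1), 58–73.

Oesterheld, C. and V. Conitzer (2019). "Eliciting information for decision making from individual and multiple experts". Manuscript, Duke University, September 27, 2019.

Oesterheld, C. and V. Conitzer (2021). "Decision scoring rules". *International Workshop on Computational Social Choice (COMSOC 2021)*.

Othman, A. and T. Sandholm (2010). "Decision rules and decision markets". *Proceedings of AAMAS 2010*, 625–632.

Savage, L. J. (1971). "Elicitation of personal probabilities and expectations". *Journal of the American Statistical Association* 66, 783–801.

Shi, P., V. Conitzer, and M. Guo (2009). "Prediction mechanisms that do not incentivize undesirable actions". *Proceedings of WINE 2009*, LNCS 5929, 89–100.
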